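# Generalized Semi-Infinite Programming: on generic local minimizers under a symmetry of the index variable

Claude

*Autonomous unpublished manuscript*

**Abstract** For generic data with locally bounded index sets, the Symmetric Reduction Ansatz is known to hold at all local minimizers. We determine exactly how far this extends to data that are invariant under a finite orthogonal group acting on the index variable. Generic local minimizers remain Karush–Kuhn–Tucker points for every group. The Ansatz remains generic if and only if the problem size stays below explicit thresholds, given by the isotropy representations. Among data that are even in an index variable of dimension at least two, it fails on an open set as soon as there are three decision variables and two index constraints. With four variables and three index constraints, the global minimizer can stably be a re-entrant corner.

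**Keywords** Semi-Infinite Programming · Reduction Ansatz · Genericity · Symmetry · Re-entrant corner

**AMS Subject Classification** 90C34 · 90C46 · 90C31 · 20C15

## 1 Introduction and the main result

We consider the problem

$$GSIP:\quad \text{minimize } f(x)\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_0(x,y)\ge 0\text{ for all }y\in Y(x)\},$$

$$Y(x)=\{y\in\mathbb R^m\mid g_k(x,y)\le0,\ k=1,\dots,s\}.$$

Here $n,m,s\ge1$, and the data $(f,g_0,\dots,g_s)$ are of class $C^d$, $2\le d<\infty$. The problem of minimizing $f$ on the closure $\overline M$ is denoted by $\overline{GSIP}$. Its local minimizers include those of $GSIP$. We impose the customary boundedness condition.

**Assumption A** Every point of $\mathbb R^n$ has a neighborhood on which the sets $Y(x)$ are uniformly bounded.

Günzel, Jongen and Stein [7] showed that for generic data satisfying Assumption A one has

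$$\overline M=M^+:=\{x\mid \max_{0\le k\le s}g_k(x,y)\ge0\text{ for all }y\in\mathbb R^m\}.\tag{1}$$

Guerra-Vázquez, Jongen and Shikhman [6] derived (1) from a constraint qualification. The set $\overline M$ may have *re-entrant corners*, by which we mean points where the contingent cone is not convex.

The main theorem of [9] says that generic local minimizers avoid such points. They are Karush–Kuhn–Tucker (KKT) points, and they satisfy the Symmetric Reduction Ansatz of [8], which describes $\overline M$ locally by finitely many smooth inequalities. Jongen and Shikhman [12] extended the analysis to all KKT points, where a finite disjunctive description is generic and stable. At local minimizers their description coincides with that of [9].

These results allow arbitrary perturbations of the data. A model, however, often has an exact symmetry in $y$. For instance, the frequency response of a real zero-phase filter is an even function of the frequency vector. Data with a nontrivial symmetry form a nowhere dense set, so the theorems of [9, 12] say nothing about them. We ask whether the conclusion of [9] is generic *among* such data.

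Let $G\subset O(m)$ be a finite group. Let $\mathcal D_G$ be the space of data with

$$g_k(x,\gamma y)=g_k(x,y)\qquad\text{for all }\gamma\in G,\ k=0,\dots,s.$$

Thus $G$ acts neither on $x$ nor on the labels $k$. With the strong (Whitney) $C^d$-topology, $\mathcal D_G$ is a Baire space, since it is closed in the weak topology [10, Sect. 2.4]. A subset is *generic* if it contains a countable intersection of open and dense subsets of $\mathcal D_G$. Let $\mathcal A_G\subset\mathcal D_G$ consist of the data satisfying Assumption A.

The answer depends on the stabilizers $G_y=\{\gamma\in G\mid\gamma y=y\}$. For a subgroup $H$, let $\operatorname{Fix}H\subset\mathbb R^m$ be its fixed space and put $m_H=\dim\operatorname{Fix}H$. If $U$ is an irreducible real representation of $H$, then $\mathbb D=\operatorname{End}_H(U)$ is isomorphic to $\mathbb R$, $\mathbb C$ or the quaternions. Using real dimensions, put

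$$r(U)=\frac{\dim U}{\dim\mathbb D},\qquad \omega(U)=\frac{(r(U)+1)(\dim U+2)}{2}.$$

We call $(H,U)$ a *critical pair* if $H=G_y$ for some $y\in\mathbb R^m$, and $U$ is a nontrivial irreducible representation of $H$ that occurs in $\mathbb R^m$ more than $r(U)$ times. The decisive inequalities are

$$n\ge\omega(U)\qquad\text{and}\qquad s+1\ge\omega(U)+m_H.\tag{2}$$

**Theorem 1 (Main result)** *Fix $n,m,s,d$ and $G$. There is a generic set $\mathcal Y\subset\mathcal D_G$ such that the following hold.*

(i) *For data in $\mathcal A_G\cap\mathcal Y$, formula (1) is valid and every local minimizer of $\overline{GSIP}$ is a KKT point.*

(ii) *If no critical pair satisfies (2), then for data in $\mathcal A_G\cap\mathcal Y$ the Symmetric Reduction Ansatz holds at every local minimizer of $\overline{GSIP}$.*

(iii) *If some critical pair satisfies (2), then there is a nonempty set $\mathcal O\subset\mathcal A_G$, $C^2$-open in $\mathcal D_G$, with the following property. For all data in $\mathcal O$, the problem $\overline{GSIP}$ has a unique global minimizer $\bar x$, this point belongs to $M$, and the Symmetric Reduction Ansatz fails at $\bar x$.*

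(iv) *If some critical pair satisfies both inequalities in (2) strictly, then $\mathcal O$ can be chosen so that, in addition, $\bar x$ is a re-entrant corner of $\overline M$.*

For the trivial group there are no critical pairs, and (i), (ii) give the theorem of [9]. Assertion (iv) shows that symmetry can also destroy the geometric consequence recorded in [9, Remark 10]. In that case no system of finitely many smooth inequalities satisfying the Mangasarian–Fromovitz condition describes $\overline M$ near $\bar x$.

**Corollary 2** *Consider the statement that, for generic data in $\mathcal A_G$, the Symmetric Reduction Ansatz holds at all local minimizers of $\overline{GSIP}$.*

(a) *It is true for every $G$ if $n\le2$ or $s=1$.*

(b) *It is true for all $n,s$ if $G$ is generated by reflections.*

(c) *For $G=\{\pm I\}$ and $m\ge2$, it is false if and only if $n\ge3$ and $s\ge2$.*

(d) *For the group of $k$-th roots of unity, $k\ge3$, acting on $\mathbb R^m=\mathbb C^a$ by scalars, it is false if and only if $a\ge2$, $n\ge4$ and $s\ge3$.*

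*Proof* Part (a) follows from $\omega(U)\ge3$. In (b), every stabilizer $H$ is generated by reflections [11, Sect. 1.12]. If a nontrivial $U$ occurred twice, one of these reflections would have a $(-1)$-eigenspace of dimension at least two. In (c) and (d), the only nontrivial stabilizer is $G$, with $m_G=0$ and $r(U)=1$. We have $\omega(U)=3$ in (c) and $\omega(U)=4$ in (d). □

In the plane, therefore, the half turn is the only rotation of finite order that does harm. The underlying example is simple. With $y\in\mathbb C$ and $\zeta=e^{2\pi i/3}$, take

$$f=x_0+x_1+x_2,\qquad g_k=x_k+\operatorname{Re}(\zeta^{-k}y^2)-\tfrac13|y|^2,\quad k=0,1,2.$$

Then $\overline M$ is the circular cone $\sum x_k\ge\frac23|\sum x_k\zeta^k|$, and its vertex is the minimizer. After a localization that enforces Assumption A, such a vertex persists under all small even perturbations (Remark 11).

Rotated quadratic forms of this kind are familiar from nonlinear programs in which no single multiplier satisfies the second order condition; see Anitescu [1]. Here symmetry makes this degeneracy of the lower level stable, and the upper level selects it.

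Section 2 collects definitions and auxiliary results. Theorem 1 is proved in Sect. 3.

## 2 Preliminaries

### 2.1 Multipliers and the Symmetric Reduction Ansatz

Put $K=\{0,\dots,s\}$, $g=(g_k)_{k\in K}$, $g_J=(g_k)_{k\in J}$ and $\sigma=\max_{k\in K}g_k$. Define

$$N(x)=\{y\mid\sigma(x,y)\le0\},\qquad K_0(x,y)=\{k\in K\mid g_k(x,y)=0\}.$$

The set $M^+$ is closed and contains $M$, and $N(x)=\emptyset$ implies $x\in M$. Under Assumption A the set $N(x)$ is compact, and each of its neighborhoods contains $N(x')$ for $x'$ close to $x$.

For $J=K_0(x,y)$, with all derivatives taken at $(x,y)$, let

$$\Lambda(x,y)=\Big\{\lambda\in\mathbb R^J\ \Big|\ \lambda\ge0,\ \sum\lambda_k=1,\ \lambda^\top D_yg_J=0\Big\},$$

$$V(x,y)=\{\lambda^\top D_xg_J\mid\lambda\in\Lambda(x,y)\},\qquad C(x,y)=\ker D_yg_J.$$

We write $q_\lambda$ for the quadratic form $\sum_k\lambda_kD_y^2g_k$. Let $\Lambda^+(x,y)$ consist of those $\lambda\in\Lambda(x,y)$ that are strictly positive and for which $q_\lambda$ is positive definite on $C(x,y)$. This set is relatively open in $\Lambda(x,y)$.

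If $x\in M^+$, each $y\in N(x)$ minimizes $\sigma(x,\cdot)$ with value $0$. Hence $\Lambda(x,y)\neq\emptyset$. Under Assumption A the set $V(x)=\bigcup_{y\in N(x)}V(x,y)$ is compact.

**Definition 3** ([8, 9]) Let $x\in\overline M$. The point $x$ is a *KKT point* if $Df(x)$ is a finite, possibly empty, nonnegative combination of elements of $V(x)$. The *Symmetric Reduction Ansatz* holds at $x$ if, for each $y\in N(x)$, the point $(y,0)$ satisfies linear independence, strict complementarity and the second order sufficient condition for

$$\min_{(y,z)}\ z\quad\text{s.t.}\quad g_k(x,y)\le z,\ k\in K.$$

These three conditions together mean that the left kernel of $D_yg_J$ is one-dimensional and that $\Lambda^+(x,y)\ne\emptyset$.

For invariant data, $\Lambda(x,\cdot)$ and $V(x,\cdot)$ are constant on orbits. Moreover, the $y$-gradient of an invariant function at a point of $\operatorname{Fix}H$ is fixed by $H$. Therefore

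$$D_yg_k(x,y)\ \text{ vanishes on }(\operatorname{Fix}H)^\perp\ \text{ for }y\in\operatorname{Fix}H.\tag{3}$$

### 2.2 Feasible directions

The first lemma is the mechanism behind the constraint qualification of [6]. We include a short proof.

**Lemma 4** *Let Assumption A hold, let $x\in M^+$, and let $v\xi>0$ for all $v\in V(x)$. Then $N(x+t\xi)=\emptyset$ for all small $t>0$.*

*Proof* Choose $\alpha>0$ with $v\xi>\alpha$ on $V(x)$. Let $B$ be a compact ball whose interior contains $N(x')$ for all $x'$ near $x$. Suppose that $N(x+t_j\xi)\ne\emptyset$ for a sequence $t_j\downarrow0$.

Let $(t_j',y_j)$ minimize $\sigma(x+t\xi,y)-\alpha t$ on $[0,t_j]\times B$. The minimal value is at most $-\alpha t_j$. It follows that $t_j'>0$ and $y_j\in N(x+t_j'\xi)\subset\operatorname{int}B$. The optimality condition yields convex weights $\lambda^j$, supported on the maximal $g_k$, such that at this point

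$$(\lambda^j)^\top D_yg=0,\qquad(\lambda^j)^\top D_xg\,\xi\le\alpha.$$

A convergent subsequence gives $v\in V(x)$ with $v\xi\le\alpha$, a contradiction. □

**Lemma 5** *Let $y\in N(x)$, $J=K_0(x,y)$ and $\mu\in\Lambda^+(x,y)$. If $b:=\mu^\top D_xg_J\,\xi>0$, then $\sigma(x+t\xi,y+\eta)>0$ for all $(t,\eta)$ near $0$ with $t>0$.*

*Proof* Otherwise $h:=g_J(x+t\xi,y+\eta)\le0$ along a sequence $(t,\eta)\to0$ with $t>0$. Put $B=D_yg_J(x,y)$ and $\epsilon=t+|\eta|^2$. Taylor's formula gives

$$\mu^\top h=tb+\tfrac12q_\mu(\eta)+o(\epsilon),\qquad h=B\eta+O(\epsilon).$$

Since $\mu>0$ and $h\le0$, the first equation implies $h=O(\epsilon)$. Hence $|B\eta|^2=o(\epsilon)$. As $q_\mu$ is positive definite on $\ker B$, there are $c,c'>0$ with $q_\mu(\eta)\ge c|\eta|^2-c'|B\eta|^2$. Thus $\mu^\top h>0$ eventually, a contradiction. □

We shall use the following form of Farkas' lemma. Let $V$ be compact with $0\notin\operatorname{conv}V$. If $Df(x)\xi\ge0$ whenever $v\xi>0$ for all $v\in V$, then $Df(x)$ lies in the convex cone generated by $V$.

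### 2.3 Invariant quadratic forms

Let a finite group $H$ act orthogonally on a Euclidean space $P$. Let $\mathcal S(P)$ be the space of self-adjoint operators commuting with $H$. We identify it with the space of invariant quadratic forms and equip it with the trace inner product.

We need two standard facts; see [5] for their use in optimization. An irreducible $U$ occurs exactly $r(U)$ times in the regular representation $\mathbb R[H]$. Further, $\mathcal S(U^a)$ is isomorphic, as an ordered vector space, to the space of Hermitian $a\times a$ matrices over $\mathbb D$. In particular,

$$\dim\mathcal S\big(U^{r(U)+1}\big)=\omega(U).\tag{4}$$

For $w\in P$ put

$$X_w=\frac1{|H|}\sum_{h\in H}(hw)(hw)^\top\in\mathcal S(P).$$

Then $q(w)=\langle q,X_w\rangle$ for all $q\in\mathcal S(P)$, and $\operatorname{tr}X_w=|w|^2$.

**Lemma 6** *A positive semidefinite $X\in\mathcal S(P)$ is of the form $X_w$ if and only if each irreducible $U$ occurs at most $r(U)$ times in the range of $X$.*

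*Proof* The equivariant linear maps $T:\mathbb R[H]\to P$ are exactly those given on the standard orthonormal basis by $h\mapsto|H|^{-1/2}hw$, with $w\in P$. For such a map, $TT^\top=X_w$. Hence the range of $X_w$ is a quotient of $\mathbb R[H]$, which proves necessity.

Conversely, the multiplicity condition gives an equivariant embedding $E$ of the range of $X$ into $\mathbb R[H]$. By polar decomposition we may take $E$ isometric. Then $T=X^{1/2}E^\top$ satisfies $TT^\top=X$. □

The next lemma is an invariant version of Yuan's lemma [15]. Its proof is the rank reduction argument of Barvinok [3] and Pataki [14]. Closely related statements for a single matrix block appear in [2, 4].

**Lemma 7** *Let $\mathcal Q\subset\mathcal S(P)$ be a nonempty compact convex set of dimension at most $e-1$. Suppose that $e<\omega(U)$ for every irreducible $U$ occurring more than $r(U)$ times in $P$. If $\max_{q\in\mathcal Q}q(w)>0$ for all $w\ne0$, then $\mathcal Q$ contains a positive definite form.*

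*Proof* Otherwise separation gives $X_0\in\mathcal S(P)$ with $X_0\succeq0$, $\operatorname{tr}X_0=1$ and $\langle q,X_0\rangle\le0$ for all $q\in\mathcal Q$. Fix $q_0\in\mathcal Q$, and consider the compact convex set of all positive semidefinite $X\in\mathcal S(P)$ with

$$\operatorname{tr}X=1,\qquad\langle q-q_0,X-X_0\rangle=0\quad(q\in\mathcal Q).$$

At most $e$ of these equations are independent. Let $X$ be an extreme point of this set that minimizes $\langle q_0,X\rangle$. Then $\langle q,X\rangle\le\langle q,X_0\rangle\le0$ for all $q\in\mathcal Q$.

Suppose that the range of $X$ contains a copy of $U^{r(U)+1}$. By (4) and $e<\omega(U)$, some nonzero $\Delta\in\mathcal S(P)$ supported on this copy solves the homogeneous equations. Then $X\pm\epsilon\Delta$ belong to the set for small $\epsilon$, contradicting extremality.

Lemma 6 now gives $X=X_w$ with $|w|=1$. Thus $q(w)\le0$ for all $q\in\mathcal Q$, contrary to the hypothesis. □

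### 2.4 Generic invariant data

A *type* is a list $(H_i,J_i)_{i=1}^p$, $p\ge0$, of subgroups $H_i\subset G$ and nonempty sets $J_i\subset K$. For a given type, let $\Omega$ consist of all $u=(x,y^1,\dots,y^p)$ such that $G_{y^i}=H_i$ and the orbits $Gy^i$ are distinct. This is an open subset of $\mathbb R^n\times\prod_i\operatorname{Fix}H_i$. Put

$$\Phi(u)=\big(g_{J_i}(x,y^i)\big)_{i=1}^p,\qquad L(u,\lambda)=f(x)-\lambda^\top\Phi(u).$$

Here $u\in\Omega$, and $\lambda=(\lambda^1,\dots,\lambda^p)$ ranges over strictly positive vectors.

At a critical point of $L$ with respect to $(u,\lambda)$, we have $\Phi(u)=0$. By (3), also $(\lambda^i)^\top D_yg_{J_i}(x,y^i)=0$. Let $\Lambda_i$ and $C_i$ be the sets of Sect. 2.1 at $(x,y^i)$, formed with $J=J_i$. Put

$$\theta_i=\min_{\eta\in C_i,\ |\eta|=1}\ \max_{\mu\in\Lambda_i}q_\mu(\eta),$$

with $\theta_i=\infty$ if $C_i=\{0\}$.

**Lemma 8** *There is a generic set $\mathcal Y\subset\mathcal D_G$ such that, for all data in $\mathcal Y$ and all types, $0$ is a regular value of $\Phi$ and every critical point of $L$ has the following properties.*

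(a) $K_0(x,y^i)=J_i$ *for all $i$.*

(b) $\Lambda(x,y)=\emptyset$ *for all $y\notin\bigcup_iGy^i$.*

(c) $\operatorname{rank}D_yg_{J_i}(x,y^i)=\min\{|J_i|-1,\,m_{H_i}\}$ *for all $i$.*

(d) $\theta_i\ne0$ *for all $i$.*

*Proof* There are countably many types, so we may fix one.

*Step 1: perturbations.* Let $\mathcal P$ be the space of invariant polynomial data of degree at most $D$. If $D$ is large in terms of $p$ and $|G|$, we can prescribe the 2-jets of each $g$-component at any $p+1$ points $(x,y)$ in distinct orbits, provided that each jet is invariant under the stabilizer of its point. To do so, transport the jets along the orbits, apply Hermite interpolation, and average over $G$. In particular, the values, the $x$-derivatives and the derivatives along the fixed spaces are free. So is $Df(x)$.

Multiply $\pi\in\mathcal P$ by fixed invariant cut-off functions that equal $1$ on large balls. The resulting perturbations tend to $0$ in the strong topology as $\pi\to0$. On any given compact set we may therefore perturb by elements of $\mathcal P$.

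*Step 2: overdetermined systems.* Consider the following systems.

- $\Phi(u)=0$ and $\mu^\top D\Phi(u)=0$. The unknowns are $u\in\Omega$ and a unit vector $\mu$.
- $DL(u,\lambda)=0$ and $g_k(x,y^i)=0$, for a fixed $i$ and $k\notin J_i$.
- $DL(u,\lambda)=0$, $g_J(x,y)=0$ and $\mu^\top D_yg_J(x,y)|_{\operatorname{Fix}H}=0$, for fixed $H$ and $J\ne\emptyset$. The additional unknowns are $y\notin\bigcup_iGy^i$ with $G_y=H$, and $\mu$ in the relatively open unit simplex of $\mathbb R^J$.

Each system is of class $C^1$ and has one more equation than unknowns. After adding $\pi\in\mathcal P$ to the data, its left-hand side is a submersion with respect to $\pi$, by Step 1. The joint solution set is thus a $C^1$-manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ has measure zero.

Hence the absence of solutions in a given compact set of unknowns is a dense condition on the data. It is also open. Countable compact exhaustions give the regular value property, (a) and (b).

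*Step 3: properties (c) and (d).* Fix a compact subset $Z$ of the domain of $L$. It suffices to show that (c) and (d) hold at all critical points in $Z$ for an open and dense set of data.

At any critical point, the rank in (c) is at most the stated minimum. If equality holds, it therefore persists at nearby critical points of nearby data. The kernel and the left kernel then vary continuously. So does $\Lambda_i$, because the left kernel contains a strictly positive vector. Consequently $\theta_i$ varies continuously, or remains infinite. Openness follows from the compactness of $Z$.

For density, apply the argument of Step 2 to the square system $DL=0$. By Sard's theorem for $C^1$-maps between manifolds of equal dimension, a small perturbation makes all critical points in $Z$ nondegenerate. They are then finite in number, and each has a unique continuation under further small perturbations. No other critical points appear in $Z$. By the persistence just shown, we may correct these points one at a time.

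At a given critical point, keep the values and the $x$-derivatives of the data fixed. Change the matrices $D_yg_{J_i}|_{\operatorname{Fix}H_i}$ slightly, so that they have maximal rank among the matrices annihilated by $(\lambda^i)^\top$. The point remains critical, and (c) holds.

Next add to all $g_k$ a common invariant function with the 2-jet of $\epsilon|y-y^i|^2$ at each $(x,y^i)$. This preserves criticality and (c), and it replaces $\theta_i$ by $\theta_i+2\epsilon$. Hence (d) holds for all small $\epsilon>0$. □

## 3 Proof of the main result

Throughout, $\mathcal Y$ is the set from Lemma 8.

### 3.1 Proof of assertion (i)

Take data in $\mathcal A_G\cap\mathcal Y$ and $x\in M^+$. Let $y^1,\dots,y^p\in N(x)$ lie in distinct orbits, and put $J_i=K_0(x,y^i)$. Since $0$ is a regular value of $\Phi$, arbitrary vectors $\mu^i$ in the left kernels of $D_yg_{J_i}(x,y^i)$ satisfy

$$\sum_i(\mu^i)^\top D_xg_{J_i}(x,y^i)=0\quad\Longrightarrow\quad\mu^1=\dots=\mu^p=0.\tag{5}$$

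The sets $V(x,y)$ are convex and constant on orbits. Hence (5) implies $0\notin\operatorname{conv}V(x)$. By separation, some direction $\xi$ satisfies the hypothesis of Lemma 4, and so $x\in\overline M$. This proves (1).

If $x$ is a local minimizer, Lemma 4 gives $Df(x)\xi\ge0$ for every such $\xi$. By Farkas' lemma, $x$ is a KKT point. □

### 3.2 Proof of assertion (ii)

Let $x$ be a local minimizer. In the KKT representation from (i), collect the terms belonging to the same orbit and drop the zero terms. This gives

$$Df(x)=\sum_{i=1}^p(\lambda^i)^\top D_xg_{J_i}(x,y^i),\tag{6}$$

where $\lambda^i>0$ lies in the left kernel of $D_yg_{J_i}(x,y^i)$. Thus we have a critical point of $L$ for the type $(G_{y^i},J_i)_i$. By Lemma 8(a) and (b), $J_i=K_0(x,y^i)$ and $N(x)=\bigcup_iGy^i$. If $p=0$, there is nothing more to prove.

*Step 1: $\theta_i>0$.* Let $\eta\in C_i$ and $\eta'\in\mathbb R^m$. Since $\sigma(x,y^i+t\eta+t^2\eta')\ge0$ for all $t$, we get

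$$\max_{k\in J_i}\big(D_yg_k\,\eta'+\tfrac12D_y^2g_k[\eta,\eta]\big)\ge0.$$

Minimizing over $\eta'$ and using linear programming duality, we find $\max_{\mu\in\Lambda_i}q_\mu(\eta)\ge0$. Hence $\theta_i\ge0$, and Lemma 8(d) gives $\theta_i>0$.

*Step 2: $\Lambda^+(x,y^i)\ne\emptyset$.* Put $H=G_{y^i}$, and let $e$ be the dimension of the left kernel of $D_yg_{J_i}(x,y^i)$.

*Case 1* ($e=1$). The set $\Lambda_i$ consists of the normalization of $\lambda^i$, and the claim follows from Step 1.

*Case 2* ($e\ge2$). By Lemma 8(c), the rank of $D_yg_{J_i}$ equals $m_H$. By (3), $C_i=(\operatorname{Fix}H)^\perp=:P$. Moreover,

$$e=|J_i|-m_H\le s+1-m_H,\qquad e\le n,$$

where the last inequality follows from (5).

If an irreducible $U$ occurs more than $r(U)$ times in $P$, then $(H,U)$ is a critical pair. It violates (2), so $e<\omega(U)$. Together with Step 1, this shows that Lemma 7 applies to the invariant forms $\{q_\mu|_P\mid\mu\in\Lambda_i\}$. Hence $q_\mu$ is positive definite on $C_i$ for some $\mu\in\Lambda_i$. Moving $\mu$ slightly towards the normalization of $\lambda^i$ makes it strictly positive as well.

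*Step 3: uniqueness of the multipliers.* Choose arbitrary $\mu^i\in\Lambda^+(x,y^i)$ and put $v^i=(\mu^i)^\top D_xg_{J_i}(x,y^i)$. These vectors are linearly independent by (5).

Suppose that $v^i\xi>0$ for all $i$. By Lemma 5 and invariance, $\sigma(x+t\xi,\cdot)$ is positive on a fixed neighborhood of $N(x)$ for small $t>0$. By Assumption A, $N(x+t\xi)$ is then empty for small $t>0$. Thus $x+t\xi\in M$, and $Df(x)\xi\ge0$.

Farkas' lemma gives $Df(x)=\sum_i\alpha_iv^i$. Comparing with (6) and using (5), we obtain $\lambda^i=\alpha_i\mu^i$. So $\mu^i$ is the normalization of $\lambda^i$.

As $\mu^i$ was arbitrary, $\Lambda^+(x,y^i)$ is a singleton. It is relatively open in the convex set $\Lambda_i$, so $\Lambda_i$ is a singleton too. Its element is strictly positive, which forces $e=1$. The conditions of Definition 3 therefore hold at $y^i$, and by invariance on all of $N(x)$. □

### 3.3 Proof of assertions (iii) and (iv)

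Let $(H,U)$ be the given critical pair, with $H=G_{y^*}$, $r=r(U)$ and $\omega=\omega(U)$. We treat both assertions together, putting

$$(\nu,\beta)=(3,\tfrac13)\ \text{ for (iii)},\qquad(\nu,\beta)=(4,\tfrac23)\ \text{ for (iv)}.$$

With $e=\omega+\nu-3$, the hypothesis in either case reads $n\ge e$ and $s+1\ge e+m_H$.

Choose an orthogonal $H$-invariant decomposition

$$\mathbb R^m=F\oplus P_0\oplus P_1,\qquad F=\operatorname{Fix}H,\quad P_0\cong U^{r+1}.$$

Identify $\mathcal S=\mathcal S(P_0)$ with the Hermitian matrices of order $r+1\ge2$ over $\mathbb D$, and let $\mathcal S_+$ be the semidefinite cone. By Lemma 6,

$$\{X_w\mid w\in P_0\}=\partial\mathcal S_+.\tag{7}$$

*Step 1: a model cone.* Let $S_1,S_2\in\mathcal S$ have the upper left blocks

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

and zeros elsewhere. Complete $I,S_1,S_2$ to a basis of $\mathcal S$ by positive definite matrices $E_1,\dots,E_{\omega-3}$. Write

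$$Z=\tau I+b_1S_1+b_2S_2+\sum_jz_jE_j.$$

Define $\ell=(\ell_0,\dots,\ell_{e-1}):\mathcal S\to\mathbb R^e$ by

$$\ell_k(Z)=b_1\cos\tfrac{2\pi k}\nu+b_2\sin\tfrac{2\pi k}\nu-\beta\tau\quad(0\le k<\nu),\qquad\ell_{\nu-1+j}(Z)=-z_j.$$

Put $\Sigma=\{Z\mid\ell(Z)\le0\}$. On $\Sigma$ we have $z_j\ge0$, $\tau\ge0$ and $|b|\le\beta\tau/\cos(\pi/\nu)$. The smallest eigenvalue of $\tau I+b_1S_1+b_2S_2$ is $\tau-|b|$. Since $\beta<\cos(\pi/\nu)$, it follows that

$$\Sigma\setminus\{0\}\subset\operatorname{int}\mathcal S_+.\tag{8}$$

In particular, $\ell$ is injective, and on $\partial\mathcal S_+$ the function $\max_k\ell_k$ dominates a positive multiple of the norm. Hence

$$\varphi(\xi)=\min_{Z\in\partial\mathcal S_+}\ \max_k\big(\xi_k+\ell_k(Z)\big),\qquad\xi\in\mathbb R^e,$$

is well defined. It is continuous and positively homogeneous. It also satisfies $|\varphi(\xi)|\le|\xi|$ and $\varphi(\xi+t\mathbf 1)=\varphi(\xi)+t$, where $\mathbf 1=(1,\dots,1)$. Put $\Gamma=\{\xi\mid\varphi(\xi)\ge0\}$.

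**Lemma 9** *Some linear function $f_0$ is positive on $\Gamma\setminus\{0\}$. If $\nu=3$, then $\Gamma=-\ell(\mathcal S_+)$. If $\nu=4$, there are $\xi^\pm$ with*

$$\varphi(\xi^\pm)>0>\varphi\big(\tfrac12(\xi^++\xi^-)\big).$$

*Proof* Put $\Pi(\xi)=\{Z\mid\xi+\ell(Z)\le0\}$. The convex set defined by the corresponding strict inequalities contains all large multiples of the positive definite matrix $I+\sum_jE_j$, and it is dense in $\Pi(\xi)$. It misses $\partial\mathcal S_+$ if and only if it lies in $\operatorname{int}\mathcal S_+$. Thus

$$\xi\in\Gamma\iff\Pi(\xi)\subset\mathcal S_+.$$

Let $\nu=3$. Then $\ell$ is bijective and $\Pi(-\ell(X))=X+\Sigma$. By (8), $\Gamma=-\ell(\mathcal S_+)$. We take $f_0(-\ell(X))=\operatorname{tr}X$.

Let $\nu=4$. The vector $h=(1,-1,1,-1,0,\dots,0)$ is orthogonal to the range of $\ell$. Hence each $\xi$ has a unique representation $\xi=-\ell(X)+th$, and $\Pi(\xi)=X+\Pi(th)$. The polyhedron $\Pi(th)$ is given by

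$$|b_1|+t\le\tfrac23\tau,\qquad|b_2|-t\le\tfrac23\tau,\qquad z_j\ge0.$$

It is the sum of $\Sigma$ and the segment with endpoints $|t|(\frac32I\pm2S)$. Here $S=S_2$ for $t\ge0$ and $S=S_1$ for $t<0$. Therefore

$$\xi\in\Gamma\iff X+|t|\big(\tfrac32I\pm2S\big)\succeq0\ \text{ for both signs}.\tag{9}$$

Evaluate (9) on the unit eigenvectors of $S$ for the eigenvalues $\mp1$, and add the two inequalities. This gives $X_{11}+X_{22}\ge|t|$. Taking traces of the matrices in (9) gives $\operatorname{tr}X\ge-\frac32(r+1)|t|$. For $t=0$ we have $X\succeq0$. Thus, for small $\epsilon>0$, the function

$$f_0(\xi)=X_{11}+X_{22}+\epsilon\operatorname{tr}X$$

is positive on $\Gamma\setminus\{0\}$.

Finally, let $u=(\cos\frac\pi8,\sin\frac\pi8,0,\dots,0)^\top$. Then $u^\top S_1u=u^\top S_2u=1/\sqrt2$. Put

$$X=-\tfrac1{20}uu^\top+T(I-uu^\top).$$

Since $\frac32-\sqrt2>\frac1{20}$, a Schur complement shows that all four matrices $X+\frac32I\pm2S_j$ are positive definite for large $T$. But $X$ is not semidefinite. By (9), the points $-\ell(X)\pm h$ lie in $\Gamma$, whereas their midpoint does not. Adding a small positive multiple of $\mathbf 1$ gives $\xi^\pm$. □

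**Remark 10** The case $\nu=4$ is modeled on the fact that the semidefinite order is not a lattice order; see Kadison [13].

*Step 2: the data.* Put $J=\{0,\dots,e+m_H-1\}\subset K$. Let $\iota(k)=k$ for $k<e$, and $\iota(k)=0$ for $k\ge e$. Choose vectors $a_k\in F$, $k\in J$, as follows. Those with $k\ge e$ form a basis of $F$, the vector $a_0$ is minus their sum, and the remaining ones vanish. For $\xi\in\mathbb R^e$, $v\in F$ and $w=w_0+w_1\in P_0\oplus P_1$, put

$$\hat g_k(\xi,v,w)=\xi_{\iota(k)}+\langle a_k,v\rangle+\ell_{\iota(k)}(X_{w_0})+|w_1|^2,\qquad\hat\sigma=\max_{k\in J}\hat g_k.$$

These functions are $H$-invariant. The linear map $(\xi,v)\mapsto\hat g(\xi,v,0)$ is a bijection from $\mathbb R^e\times F$ onto $\mathbb R^J$.

For $v\ne0$ we have $\max_{\iota(k)=0}\langle a_k,v\rangle>0$. Together with (7), this gives

$$\min_{v,w}\hat\sigma(\xi,v,w)=\varphi(\xi),\tag{10}$$

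and the minimum is attained with $v=0$. By (8), also $\hat\sigma(0,v,w)>0$ for $(v,w)\neq0$. Since $\hat\sigma(0,t^2v,tw)=t^2\hat\sigma(0,v,w)$, there is $c>0$ such that

$$\hat\sigma(\xi,v,w)\ge c\big(|v|+|w|^2\big)-|\xi|.\tag{11}$$

Write $x=(x',x'')\in\mathbb R^e\times\mathbb R^{n-e}$. Choose $\delta>0$ so that the closed $2\delta$-balls about the points of $Gy^*$ are disjoint. Let $\chi$ be a smooth function of $|y-y^*|$ with values in $[0,1]$, equal to $1$ on the closed $\delta$-ball and supported in the open $2\delta$-ball. On the latter ball define

$$g_k(x,y^*+v+w)=\chi\,\hat g_k(x',v,w)+1-\chi,\qquad k\in J.$$

Extend $g_k$ to the other balls by $G$-invariance, and by the value $1$ elsewhere. For $k\notin J$ put $g_k\equiv-1$.

By (11) we can fix $\rho\in(0,c\delta^2/16)$ such that $\max_{k\in J}g_k$ has a positive lower bound on the set where $|x|\le\rho$ and $\operatorname{dist}(y,Gy^*)\ge\delta$. Finally, put

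$$f(x)=f_0(x')+R|x|^2,$$

with $R>0$ so large that $f\ge1$ for $|x|\ge\rho$.

Let $\mathcal O$ consist of the data $(\tilde f,\tilde g)\in\mathcal D_G$ whose values and partial derivatives up to order two differ everywhere by less than $\varepsilon$ from those of $(f,g)$. This set is open in the strong $C^2$-topology. We show that it has the required properties for small $\varepsilon$.

From now on, $M$ and $N$ refer to $(\tilde f,\tilde g)\in\mathcal O$. The constants in $O(\cdot)$ do not depend on these data or on $\varepsilon$. Since $1\in J$, we have $\tilde g_1>0$ outside the $2\delta$-balls. Hence $\mathcal O\subset\mathcal A_G$.

*Step 3: persistence of the cone.* By the implicit function theorem, the square system

$$\tilde g_J(x',x'',y^*+v)=0$$

has a solution $(x',v)=(\hat x(x''),\hat v(x''))$ on $|x''|\le\rho$, with $C^2$-norm $O(\varepsilon)$. For $|x|\le\rho$ and $|y-y^*|\le\delta$, write

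$$x=(\hat x(x'')+\xi,\,x''),\qquad y=y^*+\hat v(x'')+v+w.$$

Let $\Delta=\tilde g_J-g_J$. Since $\hat g$ is affine in its first two arguments,

$$\tilde g_J(x,y)-\hat g(\xi,v,w)=\Delta(x,y)-\Delta(\hat x,x'',y^*+\hat v).$$

By (3), the $w$-derivative of $\Delta$ vanishes where $w=0$. This is the point at which the symmetry of the perturbation is essential. It gives

$$\tilde g_J(x,y)=\hat g(\xi,v,w)+O\big(\varepsilon(|\xi|+|v|+|w|^2)\big).\tag{12}$$

Combining (11) and (12), we obtain a constant $c'$ with

$$\max_{k\in J}\tilde g_k(x,y)\ge(1-c'\varepsilon)\,\hat\sigma(\xi,v,w)-c'\varepsilon|\xi|.\tag{13}$$

Consider the Lipschitz function

$$\psi(x)=\min_{|y-y^*|\le\delta}\ \max_{k\in J}\tilde g_k(x,y).$$

We claim that

$$\psi(x)=\varphi(\xi)+O(\varepsilon|\xi|)\qquad\text{for }|x|\le\rho.\tag{14}$$

The lower estimate follows from (10), (13) and $|\varphi(\xi)|\le|\xi|$. For the upper estimate, insert into (12) a minimizer $(0,w)$ from (10). By (11) it satisfies

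$$|w|^2\le2|\xi|/c\le4\rho/c<\delta^2/4,$$

so the corresponding $y$ lies in the $\delta$-ball. This proves (14).

By invariance and the choice of $\rho$, for $|x|\le\rho$ we have

$$\psi(x)>0\ \Longrightarrow\ x\in M,\qquad\psi(x)<0\ \Longrightarrow\ x\notin\overline M.\tag{15}$$

If $\xi=0$, then (11) and (13) show that $N(x)$ is the orbit of $y^*+\hat v(x'')$. Since $\tilde g_0$ vanishes on this orbit, we have $x\in M$ in this case too.

*Step 4: the minimizer.* By Lemma 9 and compactness of the unit sphere, there is $\alpha>0$ such that

$$\varphi(\xi)\ge-\alpha|\xi|\quad\Longrightarrow\quad f_0(\xi)\ge\alpha|\xi|.$$

Let $x\in\overline M$ with $|x|\le\rho$. For small $\varepsilon$, (14) and (15) give $f_0(\xi)\ge\alpha|\xi|$. Therefore

$$\tilde f(x)-\tilde f(\hat x(x''),x'')\ge\big(\alpha-2R|\hat x(x'')|-O(\varepsilon)\big)|\xi|\ge\tfrac\alpha2|\xi|.$$

On $|x''|\le\rho$, the function $x''\mapsto\tilde f(\hat x(x''),x'')$ differs from $R|x''|^2$ by $O(\varepsilon)$ in the $C^2$-norm. It thus has a unique minimizer $\bar x''=O(\varepsilon)$.

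The point $\bar x=(\hat x(\bar x''),\bar x'')$ lies in $M$, and $\tilde f(\bar x)=O(\varepsilon)$. On the other hand, $\tilde f\ge1-\varepsilon$ for $|x|\ge\rho$. Hence $\bar x$ is the unique global minimizer on $\overline M$.

At $\bar y=y^*+\hat v(\bar x'')\in N(\bar x)$ the active set is $J$. By (3), the rank of $D_y\tilde g_J(\bar x,\bar y)$ is at most $m_H$. Its left kernel therefore has dimension at least $e\ge3$, and the Symmetric Reduction Ansatz fails. This proves (iii).

Now let $\nu=4$. By Lemma 9, (14) and (15), we have $\bar x+t(\xi^\pm,0)\in M$ for small $t>0$. In the direction $\bar\xi=(\frac12(\xi^++\xi^-),0)$, the same formulas give $\psi(\bar x+t\bar\xi)\le-c''t$ for small $t>0$, with some $c''>0$.

As $\psi$ is Lipschitz, $\bar\xi$ does not belong to the contingent cone of $\overline M$ at $\bar x$. This cone is therefore not convex, which proves (iv). □

**Remark 11** Let $G=\{\pm I\}$, $m=2$, $n=3$ and $\nu=3$. Up to scaling and localization, the construction is the example of Sect. 1. For all data in $\mathcal O$, with $\varepsilon$ small, the contingent cone at $\bar x$ is linearly isomorphic to a circular cone. In particular, it is not a finite union of polyhedral cones.

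Indeed, here $F=P_1=\{0\}$, and Taylor's formula gives

$$\tilde g_J(\bar x+\xi,w)=A\xi+\tilde\ell(X_w)+o(|\xi|+|w|^2),$$

with $A$ invertible and $\tilde\ell$ close to $\ell$. Bijectivity and (8) persist for $\tilde\ell$. The argument of Lemma 9 therefore shows that the associated function $\tilde\varphi$ satisfies $\{\tilde\varphi\ge0\}=-\tilde\ell(\mathcal S_+)$. This set is the closure of $\{\tilde\varphi>0\}$.

By (11), (13) and (14), the minimizers defining $\psi(\bar x+\xi)$ satisfy $|w|^2=O(|\xi|)$. Hence $\psi(\bar x+\xi)=\tilde\varphi(A\xi)+o(|\xi|)$. By (15), the contingent cone is $-A^{-1}\tilde\ell(\mathcal S_+)$.

**Remark 12** The thresholds (2) are exact for the Symmetric Reduction Ansatz. For re-entrant corners at minimizers, (ii) and (iv) leave a gap of one in each inequality. We do not know whether such corners can be stable when some critical pair satisfies (2) but none satisfies both inequalities strictly.
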